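# The Price of Lossless Aggregation in Distributed Sliding-Window Data Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed sliding-window queries are commonly answered with one of two synopses. Randomized waves aggregate *losslessly*, so that the answer does not depend on which site saw which event, but their size is quadratic in $1/\epsilon$. Exponential histograms have size linear in $1/\epsilon$, but their aggregation is lossy. We prove that this gap is inherent, and we determine the whole trade-off. Suppose that answers must be $\epsilon$-accurate except with probability $\delta$, and may depend on the placement of the events with probability at most $\eta$. For all sufficiently large window lengths $N$, the optimal synopsis size is

$$\Theta\left(\frac{1}{\epsilon^2}\,\log\Big(1+\frac{1}{\delta+\eta/\epsilon}\Big)\,\log^2 N\right)\text{ bits}$$

for basic counts, point queries, and additive-error self-join queries. In particular, randomized waves are optimal among lossless synopses in $\epsilon$, $\delta$ and $N$ simultaneously. We also characterize the lossless cost of relative-error estimation for a broad class of frequency statistics. For example, on ranges of up to $u$ events, the moment $F_q$ needs $u^{1-1/q}$ bits for every $q>1$, up to polylogarithmic factors.

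## 1. INTRODUCTION

In distributed stream processing, each site summarizes the events it observes, and a coordinator combines the summaries. Linear sketches such as Count-Min [9] and AMS [2] suit this architecture well. The sum of the local sketches is exactly the sketch that a single observer of all the data would have built.

This property is harder to obtain when queries concern only a *sliding window* of recent events. Papapetrou, Garofalakis and Deligiannakis [23] met the difficulty when designing ECM-sketches, which put a sliding-window counter in every cell of a Count-Min array. They could use randomized waves [16], which aggregate losslessly in $O(\epsilon^{-2}\log(1/\delta)\log^2N)$ bits. Or they could use exponential histograms [10], which take $O(\epsilon^{-1}\log^2N)$ bits, and for which they developed a lossy aggregation algorithm. In their experiments, the lossless option needed at least ten times more memory. They observed that every randomized alternative then known had the same quadratic cost.

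This raises the question of whether losslessness itself is expensive. To our knowledge, the best previous lower bound for lossless counting over disjoint streams is the $\Omega(\epsilon^{-1}\log^2N)$ bound for a single stream [10]. Accuracy alone cannot force more, since the coordinator can add up the estimates of local exponential histograms.

*Example:* A monitor raises an alarm when a target receives too many requests within an hour. A load balancer spreads the requests over several mirrors. With lossless synopses, the alarm depends only on the requests and on a fixed random seed, so it can be reproduced from a merged log. With lossy synopses, the same traffic may or may not trigger it, depending on the routing. We ask how much memory it takes to make such disagreements rare or impossible. □

**Our Contributions.** We obtain three results.

• **Optimality of Randomized Waves.** Every lossless sliding-window counter needs $\Omega(\epsilon^{-2}\log(1/\delta)\log^2N)$ bits. This holds with two sites, in-order arrivals and no duplicate events, and it assumes nothing about the form of the synopsis.

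• **The Complete Trade-off.** When two placements of the same data may disagree with probability $\eta$, we give upper and lower bounds that match up to a constant factor (Theorems 1 and 2). Exponential histograms and randomized waves lie at the two ends of this trade-off.

• **A Characterization for Frequency Statistics.** For monotone $g$ of bounded growth rate, one explicit parameter determines the lossless cost of estimating $\sum_x g(f_x)$ (Theorem 3). The cost is polylogarithmic for concave $g$ and polynomial for every moment above the first.

## 2. RELATED WORK

**Sliding-Window Synopses.** Datar et al. [10] settled centralized basic counting, and our hard instances build on their geometrically growing batches. Randomized waves [16] and the related samples of Xu et al. [24] are the standard lossless counters. The lower bound in [16] concerns position-wise unions, whose difficulty comes from duplicates. Our streams have no duplicates.

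The sizes of the two ECM variants [23] scale as $1/(\epsilon_{cm}\epsilon_{sw})$ and $1/(\epsilon_{cm}\epsilon_{sw}^2)$. Both parameters are at most $\epsilon$, so these are at least $\epsilon^{-2}$ and $\epsilon^{-3}$, although Table 2 of [23] lists smaller exponents. On a single stream, sliding-window moments $F_q$ with $q\le2$ take polylogarithmic space [4, 15], and general frequency sums are classified in [5].

**Mergeable Summaries.** Mergeability [1] asks that aggregation preserve the *error bound*. Relative-error rank summaries achieve this with nearly linear dependence on $1/\epsilon$ [8, 7], most recently in the almost optimal sketch of Domes and Veselý [12]. Losslessness asks that aggregation preserve the *answer*. Our results separate the two notions. Cohen [6] gives small composable sketches for concave sublinear statistics without windows.

**Order-Independent Computation.** Exchanging inputs that lead to the same state is the basic step in the simulations of Feldman et al. [13] and Li et al. [21]. Dickens et al. [11] show that cardinality sketches invariant to order and duplication reveal little about individual items. Pseudo-deterministic streaming [17] requires independence from the seed, which we do not.

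We borrow two further tools. Splitting a message distribution into a common part and a remainder is used in the analysis of privacy by shuffling [3, 14]. Rounding to a randomly shifted grid is a standard way to make estimates reproducible [18].

## 3. PRELIMINARIES

**Streams and Queries.** At query time, an *event* has an age and a key, both in $\{1,\dots,N\}$. A *stream* is a set of events with distinct ages. A query specifies a range $r\le N$. Let $n$ be the number of events of age at most $r$, and let $f_x$ be the number of these with key $x$. Table 1 lists the queries, with the error scales used in [23].

| Query | True value $y$ | Scale $\Lambda$ |
|---|---|---|
| Basic count | $n$ | $n$ |
| Point query | $f_x$ | $n$ |
| Self-join | $\sum_x f_x^2$ | $n^2$ |

**Table 1: An answer is accurate if it is within $\epsilon\Lambda$ of $y$.**

Our lower bounds also cover synopses that support only $r=N$, since one can let $N-r$ time units pass without arrivals.

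**Aggregation Schemes.** A *placement* partitions a stream among any number of sites. Each site reads its events in time order and maintains a synopsis of $S$ bits. The coordinator answers queries from the synopses. All random choices belong to a shared seed $\rho$, which is independent of the data and is not counted in $S$.

- A scheme is *$(\epsilon,\delta)$-accurate* if, for every stream, placement and query, the answer is accurate with probability at least $1-\delta$.
- It is *$\eta$-consistent* if, for every stream, query and pair of placements, the two answers under the same seed differ with probability at most $\eta$.
- It is *lossless* if it is $0$-consistent.

Consistency constrains only the answers. Any scheme whose aggregated synopsis equals the centralized synopsis is therefore lossless.

Throughout, $0<\epsilon\le1/8$, $0\le\delta\le1/4$, $0\le\eta\le1$, and $N$ exceeds an absolute constant. We write $\log$ for $\log_2$ and set

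$$\zeta=\delta+\eta/\epsilon,\qquad \Phi=\epsilon^{-2}\ln(1+1/\zeta).$$

**Basic Synopses.** An exponential histogram deterministically estimates the count in any range within a factor $1\pm\alpha$, using $O(\alpha^{-1}\log^2N)$ bits [10].

The Misra–Gries algorithm [22] keeps $k$ keyed counters. An arrival increments its key's counter or takes a free one. If neither is possible, the arrival is discarded and all counters are decremented. Over $z$ arrivals there are at most $z/(k+1)$ such rounds, and each costs any one key at most one unit.

## 4. CONSISTENT SKETCHES

Our upper bound combines a lossless estimate that is sometimes inaccurate with an accurate estimate that is sometimes inconsistent.

### 4.1 The Two Estimates

**Keyed Waves.** We use randomized waves [16] and store the key of each sampled event. Timestamps are hashed to $[0,1)$. Level $i\in\{0,\dots,\lceil\log N\rceil\}$ keeps the $k$ youngest events with hash below $2^{-i}$. Aggregation keeps the $k$ youngest events of the union at each level, which reproduces the centralized wave.

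A query uses the lowest level $i$ with fewer than $k$ stored events in the range, and gives each of these events weight $2^i$. This estimates $n$ and every $f_x$. A self-join is estimated by the inner product of the frequency estimates from two independent waves.

**Deterministic Records.** This structure follows the snapshot idea of Lee and Ting [20]. For each power of two $z\le4N$, a site divides its stream into epochs of $z$ arrivals. In each epoch it runs a fresh copy of Misra–Gries with $\lceil1/\alpha\rceil$ counters. When a counter reaches $\lceil\alpha z\rceil$, the site clears it and writes a *record* of the key and the time. Only unexpired records of the current and previous epochs are kept.

The site also keeps an exponential histogram. If the site has $n_{\rm loc}>0$ events in the range, the histogram identifies a $z\in[n_{\rm loc},4n_{\rm loc}]$. Each record for this $z$ that lies in the range receives weight $\lceil\alpha z\rceil$. The coordinator adds the weights by key over all sites, and it adds the histogram estimates. After rescaling $\alpha$ by a constant, this gives

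$$|\hat y-y|\le\alpha\Lambda,\qquad |\hat\Lambda-\Lambda|\le\alpha\Lambda. \tag{1}$$

### 4.2 Query Answering

Put $\epsilon'=\epsilon/27$ and take $\alpha\le\epsilon'$. If $\hat\Lambda=0$, the answer is zero. Otherwise, let $U,U'$ be independent uniform numbers in $[0,1)$ taken from the seed. Round $\hat\Lambda$ down to a number $s$ of the form $2^{U+i}$ with $i\in\mathbb Z$. Then round $\hat y$ down to a point $\tilde y$ of the grid $\epsilon's(\mathbb Z+U')$.

The *guarded wave* returns the wave's estimate if it lies within $12\epsilon's$ of $\tilde y$, and returns $\tilde y$ otherwise. Two placements can then disagree only if the wave fails *and* the roundings differ. These two events are independent. Table 2 shows which estimate is used in each regime.

| Regime | Answer | Optimal size in bits |
|---|---|---|
| $\eta\le\epsilon\delta$ | Keyed wave | $\Theta(\epsilon^{-2}\log(1/\delta)\log^2N)$ |
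| $\epsilon\delta<\eta<\epsilon/4$ | Guarded wave | $\Theta(\epsilon^{-2}\log(\epsilon/\eta)\log^2N)$ |
| $\eta\ge\epsilon/4$ | Rounded estimate $\tilde y$ | $\Theta((\epsilon\eta)^{-1}\log^2N)$ |

**Table 2: The trade-off established by Theorems 1 and 2.**

THEOREM 1. *If $\zeta>0$, there is an $(\epsilon,\delta)$-accurate, $\eta$-consistent scheme for all queries of Table 1 with $S=O(\Phi\log^2N)$.*

PROOF. See the appendix. □

The lossless scheme works for any aggregation tree and any arrival order. In the other two regimes, basic counts can be aggregated through $h$ levels at an extra factor $O(h)$ in size, using the algorithm of [23, Section 5.1].

## 5. LIMITS OF LOSSLESS AGGREGATION

Our main result is that none of these sizes can be improved.

THEOREM 2. *Suppose that $\Phi\le N^{1/10}$. Every $(\epsilon,\delta)$-accurate, $\eta$-consistent scheme for any one of the query types in Table 1 has $S=\Omega(\Phi\log^2N)$, even with two sites.*

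We outline the argument here and give the full proof in the appendix.

Consider a random stream of about $m\log N$ batches, each with a position described by about $\log N$ bits. A synopsis much smaller than $m\log^2N$ says little about a typical one of these bits. That bit decides whether one batch lies inside a certain range. Call the younger batches the *head*, and the rest of the stream the *tail*. The uncertain batch makes up about a $1/m$ fraction of the range. For $m\gg1/\epsilon$, forgetting it is harmless, and the classical argument stops there.

Now form a stream from one head and about $2m$ independent tails. Any one tail could have been placed at a site together with the head. At that site, it can often be exchanged for a tail with the opposite bit without changing the synopsis. Consistency carries this exchange over to every other placement. The head is left unchanged, so *the same head serves for all the exchanges*.

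The scheme thus behaves as if half of the tails' bits were erased. It must still estimate the sum of the bits within $O(\epsilon m)$, which requires $m=\Omega(\epsilon^{-2}\log(1/\delta))$. The proof makes only $O(\epsilon m)$ exchanges, each failing with probability $O(\eta)$, and this gives the rest of the trade-off.

**Deterministic Synopses.** A deterministic scheme is accurate for every $\delta$. Taking $\epsilon=1/8$ and choosing $\delta$ so that $\Phi=N^{1/10}$ shows that deterministic lossless counting needs $\Omega(N^{1/10})$ bits. Hence no aggregation algorithm for exponential histograms can be lossless.

## 6. OTHER APPLICATIONS

### 6.1 Frequency Statistics with Relative Error

The self-join size can be estimated with *relative* error in polylogarithmic space, either losslessly [2] or over a sliding window [4]. We now determine which statistics allow both at once.

Let $g$ be nondecreasing on the nonnegative integers, with $g(0)=0<g(1)$. Assume that $g(x)/x^q$ is nonincreasing on $x\ge1$ for some constant $q\ge1$. Define

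$$G=\sum_x g(f_x),\qquad \kappa_g(u)=\max_{1\le a\le b\le u}\ \min\left\{\frac{g(b)/b}{g(a)/a},\ \frac ub\right\}.$$

THEOREM 3. *Consider lossless schemes that estimate $G$ within a factor $1\pm\epsilon$, with probability at least $3/4$, for each range containing at most $u$ events.*

*(a) If $u\le N^{1/13}$, every such scheme has $S=\Omega(\kappa_g(u)\log N)$.*

*(b) For every $u\le N$, there is such a scheme with $S=O(\kappa_g(u)\,\epsilon^{-4}\log^8N)$. It works for any aggregation tree and arrival order.*

PROOF. See the appendix. □

The parameter $u$ restricts only the queried range. The stream may contain many older events, and the lower bound uses them.

Concave $g$ has $\kappa_g=1$. For $g(x)=x\ln(1+x)$ we get $\kappa_g(u)=\Theta(\log u)$. For $g(x)=x^q$ we get $\Theta(u^{1-1/q})$, so lossless self-join estimation costs about $\sqrt u$ bits.

The two parts also give a zero-one law. For fixed $\epsilon$ and unrestricted ranges, $G$ has a lossless scheme of size $N^{o(1)}$ if and only if $\kappa_g(u)=u^{o(1)}$.

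### 6.2 Order-Independent Quantile Sketches

The rank of $r$ in a subset of $\{1,\dots,N\}$ is a basic count. The proof of Theorem 2 limits only the information kept about the first site's events. It therefore applies to a streaming sketch that reads those events first and the others afterwards.

Consequently, for $\Phi\le N^{1/10}$, a relative-error rank sketch whose answers under any two insertion orders differ with probability at most $\eta$ needs $\Omega(\Phi\log^2N)$ bits. The nearly linear dependence on $1/\epsilon$ in [7, 8, 12] is possible only because their answers depend on the order.

## 7. CONCLUSIONS

The choice in [23] between small synopses and lossless aggregation is unavoidable. We determined the optimal size at every level of consistency, and we characterized the frequency statistics that have small lossless sliding-window synopses.

Our definition compares answers under a common seed. It does not cover the weaker requirement that the aggregated synopsis only have the same *distribution* as the centralized one. The cost of that requirement remains open, as do the exact lower-order factors in Theorem 3.

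## APPENDIX

### A. The Upper Bound

PROOF OF THEOREM 1. Empty ranges are answered exactly, so assume $n\ge1$.

*Waves.* Let $i^*$ be the least $i\ge0$ with $n2^{-i}\le k/2$. By Chebyshev's inequality, the query uses a level at most $i^*$, except with probability $2/k$. Level 0 has no sampling error, and $\sum_{1\le i\le i^*}2^i\le8n/k$.

At a fixed level $i$, the frequency errors $A_x$ of the untruncated sample are uncorrelated, with mean zero and variance at most $2^if_x$. Count and point errors therefore have variance at most $2^in$. At levels $i,i'$ of two independent waves, the self-join error is

$$\langle A,f\rangle+\langle f,A'\rangle+\langle A,A'\rangle.$$

These terms have mean zero and variances at most $2^in^3$, $2^{i'}n^3$ and $2^{i+i'}n^2$. Apply Chebyshev's inequality to each term and sum over the levels on which it depends. For all three query types, the failure probability is $O(1/(\epsilon^2k))$.

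Take $k=O(\epsilon^{-2})$ and the median of $O(\log(1/\delta'))$ independent copies. This gives a lossless $(\epsilon,\delta')$-accurate scheme of $O(\epsilon^{-2}\log(1/\delta')\log^2N)$ bits.

*Records.* Each epoch writes at most $1/\alpha$ records, so the size is $O(\alpha^{-1}\log^2N)$. In any prefix of an epoch, a key loses at most $\alpha z$ units to decrements and has at most $\alpha z$ left in its counter. Its recorded weight thus falls short of its frequency by an amount in $[0,2\alpha z]$. The error on any interval of an epoch is at most $2\alpha z$.

Since $n_{\rm loc}\le z$, the range lies within the two retained epochs. A site therefore contributes error at most $16\alpha n_{\rm loc}$ per key, and total weight at most $8n_{\rm loc}$. Summing over the sites gives $\|\hat f-f\|_\infty\le16\alpha n$ and $\|\hat f\|_1\le8n$. Hence

$$\Big|\sum_x\hat f_x^2-\sum_xf_x^2\Big|\le144\alpha n^2.$$

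The histograms estimate $n$ and $n^2$ with relative error $O(\alpha)$. Rescaling $\alpha$ proves (1).

*Rounding.* By (1), $\Lambda/3\le s\le2\Lambda$, and so $|\tilde y-y|\le3\epsilon'\Lambda$. For two placements, the values of $\log\hat\Lambda$ differ by $O(\alpha)$, so the values of $s$ differ with probability $O(\alpha)$. When $s$ agrees, the values of $\hat y$ differ by at most $6\alpha s$, so those of $\tilde y$ differ with probability at most $6\alpha/\epsilon'$. The pair $(s,\tilde y)$ thus differs with probability $O(\alpha/\epsilon)$.

*The three regimes.* If $\eta\le\epsilon\delta$, use waves with $\delta'=\delta$. Since $\zeta\le2\delta$, the size is $O(\Phi\log^2N)$.

If $\eta\ge\epsilon/4$, return $\tilde y$, with $\alpha$ a small constant times $\epsilon\eta$. Here $\zeta\le2\eta/\epsilon$, so $\Phi=\Omega(1/(\epsilon\eta))$, as required.

Otherwise, use the guarded wave. Take $\alpha$ to be a small constant times $\epsilon^2$, so that $(s,\tilde y)$ differs with probability at most $\epsilon$. Give the wave accuracy $\epsilon'$ and failure probability $\eta/\epsilon$.

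Every returned value has error at most $3\epsilon'\Lambda+12\epsilon's\le\epsilon\Lambda$. An accurate wave estimate lies within $4\epsilon'\Lambda\le12\epsilon's$ of $\tilde y$, so it is returned under every placement. By independence, two placements disagree with probability at most $(\eta/\epsilon)\cdot\epsilon=\eta$. Since $\zeta\le2\eta/\epsilon$, the size is $O(\epsilon^{-2}\log(\epsilon/\eta)\log^2N)=O(\Phi\log^2N)$. □

### B. Exchanging Tails

Both lower bounds use the following construction. Let $\sigma(X)\in\{0,1\}^S$ be the first site's synopsis of $X$. For a fixed seed and query, the answer on a two-site placement $(X,Y)$ is a function of $\sigma(X)$ and $Y$. Extend this function arbitrarily to all such pairs. Write $\operatorname{ref}(Z)$ for the answer on the placement $(\emptyset,Z)$.

Put $\ell=\lfloor(\log N)/8\rfloor$ and $D=\lfloor\sqrt N\rfloor$. Starting from age 1, lay out $B\le N^{1/4}$ consecutive *blocks*. Each block has $2^\ell$ *slots*, each slot has $D$ *cells*, and each cell has $2^\ell$ ages. The total length is at most $N$. Block $j$ is assigned a weight $w_j\le2^\ell$ and a key $x_j$.

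To draw the random stream $X$, choose a uniform slot and a uniform cell within it, independently in each block $j$. Put $w_j$ events with key $x_j$ at the first $w_j$ ages of that cell. Describe the slot by $\ell$ bits through repeated halving, where bit 1 selects the younger half.

A *context* $c$ consists of a block index $j$, a bit index $i$, all choices in the blocks before $j$, and the first $i-1$ bits of block $j$. A random context has uniform $(j,i)$, with the rest drawn as in $X$. Given $c$, we define the following.

- The *head* $H$ is the set of events in the blocks before $j$. The *tail* $T$ is the rest of $X$.
- The bit $\beta$ is bit $i$ of block $j$, and $P_\beta$ is the law of $T$ given $c$ and $\beta$.
- The query range ends at the last age of the younger half at this halving step.

The whole head lies in the range. A tail from $P_1$ has exactly $w_j$ events in the range, all with key $x_j$. A tail from $P_0$ has none. The laws $P_0$ and $P_1$ do not depend on the seed.

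LEMMA 1. *There is a function $p(\rho,c)\ge0$ with $\mathbb E\,p\le70S/(B\ell)$ and the following property. Whenever $p\le1/4$, there are laws $E_0,E_1$ on tails such that:*

*(i) $E_\beta\le2P_\beta$ pointwise, for $\beta=0,1$;*

*(ii) the total variation distance between $E_1$ and $P_1$ is at most $p$;*

*(iii) $\sigma(H\cup T)$ has the same law under $E_0$ and $E_1$.*

PROOF. Fix $\rho$. Let $I_c$ be the mutual information between $\beta$ and $\sigma(X)$ given context $c$. Apply the chain rule block by block, revealing the slot bits and then the cell. Dropping the nonnegative terms for the cells gives $B\ell\cdot\mathbb E_cI_c\le S$.

Let $Q_\beta$ be the law of $\sigma(H\cup T)$ under $P_\beta$. Set

$$\Gamma=\{s:Q_1(s)>\tfrac32Q_0(s)\},\qquad p=Q_1(\Gamma).$$

The synopsis lies in $\Gamma$ with probability at least $p/2$. When it does, the posterior probability of $\beta=1$ exceeds $0.6$. With $h_2$ denoting binary entropy, this gives $I_c\ge\frac p2(1-h_2(0.6))\ge p/70$, which proves the bound on $\mathbb E\,p$.

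Suppose $p\le1/4$, and let $Q^*$ be $Q_1$ conditioned on avoiding $\Gamma$. Then $Q^*\le\frac43Q_1$ and $Q^*\le2Q_0$. On the support of $P_\beta$, define

$$E_\beta(T)=P_\beta(T)\,\frac{Q^*(\sigma(H\cup T))}{Q_\beta(\sigma(H\cup T))}.$$

This law satisfies (i) and induces $Q^*$ on synopses, which gives (iii). Finally, $E_1$ is $P_1$ conditioned on an event of probability $1-p$, which gives (ii). □

Call a law on tails *admissible* if it is pointwise at most $2P_0$, or pointwise at most $2P_1$. For tails $T_1,\dots,T_t$, let

$$Z=H\cup T_1\cup\dots\cup T_t,\qquad\gamma=2t^2B/D.$$

The set $Z$ is always a stream, because the age of an event determines its key. We say that a *conflict* occurs if the tails are pairwise disjoint and the answer on $(H\cup T_1,\ T_2\cup\dots\cup T_t)$ differs from $\operatorname{ref}(Z)$.

LEMMA 2. *Fix $(\rho,c)$ with $p\le1/4$. Independent tails $T_1,\dots,T_t$ with admissible laws are pairwise disjoint with probability at least $1-\gamma$.*

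*Moreover, fix a threshold $\tau$ and admissible laws for $T_2,\dots,T_t$. When $T_1\sim E_\beta$, let $\varphi_\beta=\Pr[\operatorname{ref}(Z)>\tau]$ and let $d_\beta$ be the probability of a conflict. Then*

$$|\varphi_1-\varphi_0|\le d_0+d_1+2\gamma.$$

PROOF. Two tails overlap only if they choose the same cell index in some block. Under $P_0$ or $P_1$ this has probability at most $B/D$, so under admissible laws it has probability at most $4B/D$. A union bound over pairs proves the first claim.

By (iii) and independence, the answer on $(H\cup T_1,\ T_2\cup\dots\cup T_t)$ has the same law for both values of $\beta$. It differs from $\operatorname{ref}(Z)$ with probability at most $d_\beta+\gamma$. □

### C. The Lower Bound

PROOF OF THEOREM 2. Give all events the same key. A point query is then a count, and the square root of an accurate self-join answer is an accurate count. It therefore suffices to treat counts.

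For an integer $m\le N^{1/10}$, use $B=m\ell$ blocks. Arrange them in $\ell$ consecutive groups of $m$, with weights $1,2,\dots,2^{\ell-1}$. For a given context write $w=w_j$, so that $|H|<2mw$. By Lemma 1,

$$S\ge m\ell^2\,\mathbb E\,p/70.$$

It is enough to show that $\mathbb E\,p\ge1/400$ for some $m=\Omega(\Phi)$.

*Step 1: one tail.* This step recovers the bound of [10]. Take $m=\lfloor1/(8\epsilon)\rfloor$, which is allowed because $\Phi\ge1/(4\epsilon)$. The count in $H\cup T$ is $|H|+\beta w$. Since $2\epsilon|H|<w/2$, the threshold $(1+\epsilon)|H|$ separates the accurate answers for the two values of $\beta$.

Given $(\rho,c)$, let $e_\beta$ be the error probability on the placement $(H\cup T,\emptyset)$ with $T\sim P_\beta$. Suppose $p\le1/4$. The answer exceeds the threshold with probability at least $1-e_1-p$ under $E_1$, and at most $2e_0$ under $E_0$. These two probabilities are equal by (iii). Hence $1\le2e_0+e_1+4p$, which also holds when $p>1/4$. Taking expectations gives $\mathbb E\,p\ge(1-3\delta)/4\ge1/16$.

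*Step 2: many tails.* Put $c_0=10^{-6}$, and now take $m=\lfloor c_0\Phi\rfloor$. If $m<1/(8\epsilon)$, then $\Phi=O(1/\epsilon)$ and Step 1 proves the theorem. Otherwise, set

$$\Delta=\lceil8\epsilon m\rceil\le\min\{16\epsilon m,\ m\},\qquad t=2m+\Delta.$$

For $m\le k\le m+\Delta$, *experiment $k$* draws $k$ tails from $P_1$ and $t-k$ tails from $P_0$, independently. If the tails are disjoint, the count in $Z$ is $|H|+kw$.

Let $\tau=(1+\epsilon)(|H|+mw)$. We have

$$2\epsilon(|H|+mw)<6\epsilon mw\le(1-\epsilon)\Delta w.$$

So for disjoint tails, an accurate answer is at most $\tau$ in experiment $m$ and exceeds $\tau$ in experiment $m+\Delta$.

Given $(\rho,c)$, let $e_0$ and $e_1$ now denote the probabilities that $\operatorname{ref}(Z)$ is inaccurate in these two experiments. For $m\le k<m+\Delta$, regard experiments $k$ and $k+1$ as sharing $k$ tails from $P_1$ and $t-k-1$ tails from $P_0$. The remaining tail $T_1$ has law $P_0$ in the first experiment and $P_1$ in the second. Let $d_{k,0}$ and $d_{k,1}$ be the corresponding conflict probabilities, and define

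$$W(\rho,c)=e_0+e_1+2\sum_{k=m}^{m+\Delta-1}(d_{k,0}+d_{k,1}).$$

All streams, placements and queries in this definition are independent of the seed. Accuracy and consistency therefore give

$$\mathbb E\,W\le2\delta+4\Delta\eta. \tag{2}$$

*Step 3: erasures.* Fix $(\rho,c)$ with $p\le1/4$. By (i), $V_\beta=2P_\beta-E_\beta$ is an admissible law. We may draw a tail from $P_\beta$ by tossing a fair coin, and then drawing either a *visible* tail from $V_\beta$ or an *erased* tail from $E_\beta$. Let $v=(v_1,v_0)$ count the visible tails of each type.

Write $\operatorname{bin}_a(i)=\binom ai2^{-a}$. In experiment $k$, the value $v$ has probability $\operatorname{bin}_k(v_1)\operatorname{bin}_{t-k}(v_0)$. Define

$$\mu(i)=\min_{m\le a\le m+\Delta}\operatorname{bin}_a(i),\qquad\pi(v)=\mu(v_1)\mu(v_0),\qquad\theta=\sum_v\pi(v).$$

Every experiment gives $v$ probability at least $\pi(v)$. For $v$ in the support of $\pi$, let $\varphi_k(v)=\Pr[\operatorname{ref}(Z)>\tau\mid v]$ in experiment $k$.

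The union $Z$ is symmetric in the tails, so $\varphi_k(v)$ is unchanged if we fix any particular coin outcomes with counts $v$. Once the coins are fixed, the tails are independent and admissible, and Lemma 2 applies. Its first claim gives

$$\sum_v\pi(v)\varphi_m(v)\le e_0+\gamma\theta,\qquad\sum_v\pi(v)\big(1-\varphi_{m+\Delta}(v)\big)\le e_1+\gamma\theta. \tag{3}$$

Next, compare experiments $k$ and $k+1$. Consider the event that $T_1$ is erased and the shared tails have visible counts $v$. Both $k$ and $t-k-1$ lie in $[m,m+\Delta]$, so this event has probability at least $\pi(v)/2$.

Conditioned on this event, the probabilities of $\operatorname{ref}(Z)>\tau$ are $\varphi_k(v)$ and $\varphi_{k+1}(v)$. The two experiments differ only in whether $T_1\sim E_0$ or $T_1\sim E_1$. Lemma 2 bounds the difference by $2\gamma$ plus the two conditional conflict probabilities. The events for different $v$ are disjoint, so

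$$\sum_v\pi(v)\,|\varphi_{k+1}(v)-\varphi_k(v)|\le2(d_{k,0}+d_{k,1})+2\gamma\theta. \tag{4}$$

Adding (3) and all the inequalities (4) gives $\theta\le W+(2\Delta+2)\gamma\theta$. For large $N$,

$$(2\Delta+2)\gamma\le72m^4\ell/D\le0.01.$$

Hence $W\ge0.99\,\theta$ whenever $p\le1/4$.

Suppose, for a contradiction, that $\mathbb E\,p<1/400$. Then $p\le1/4$ with probability at least $0.99$. Since $\theta$ does not depend on $(\rho,c)$, inequality (2) yields

$$0.98\,\theta\le2\delta+4\Delta\eta. \tag{5}$$

*Step 4: bounding $\theta$.* For $i\le m\le a$, the ratio

$$\frac{\operatorname{bin}_{a+1}(i)}{\operatorname{bin}_a(i)}=\frac{a+1}{2(a+1-i)}$$

is nonincreasing in $a$. The minimum defining $\mu(i)$ is therefore attained at an endpoint, so $\mu=\min\{\operatorname{bin}_m,\operatorname{bin}_{m+\Delta}\}$. (For $i>m$, both sides vanish.) By Jensen's inequality,

$$\mathrm{KL}(\operatorname{bin}_m\,\|\,\operatorname{bin}_{m+\Delta})=\sum_{a=1}^{\Delta}\mathbb E_{i\sim\operatorname{bin}_m}\ln\frac{2(m+a-i)}{m+a}\le\sum_{a=1}^\Delta\ln\frac{m+2a}{m+a}\le\frac{\Delta^2}m.$$

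Put $\xi=\Delta^2/m$. The Pinsker and Bretagnolle–Huber inequalities state that $\sum\min\{P,Q\}$ is at least $1-\sqrt{\mathrm{KL}(P\|Q)/2}$ and at least $\frac12e^{-\mathrm{KL}(P\|Q)}$. Thus

$$\sqrt\theta\ge\max\big\{1-\sqrt{\xi/2},\ \tfrac12e^{-\xi}\big\}.$$

Let $\lambda=\ln(1+1/\zeta)$. From $\Delta\le16\epsilon m$ and $m\le c_0\lambda/\epsilon^2$, we get

$$\xi\le256c_0\lambda,\qquad4\Delta\eta\le64c_0\lambda\zeta.$$

If $\zeta\ge1/400$, then $\lambda\le6$, and the left side of (5) exceeds $0.9$. Since $\lambda\zeta\le1$, the right side is at most $1/2+64c_0$.

If $\zeta<1/400$, then $\theta\ge\frac14e^{-\lambda/2}=\frac14\sqrt{\zeta/(1+\zeta)}$, and the left side exceeds $0.24\sqrt\zeta$. Since $\delta\le\zeta$ and $\lambda\le\zeta^{-1/2}$, the right side is at most $(0.1+64c_0)\sqrt\zeta$.

Both cases contradict (5). Therefore $\mathbb E\,p\ge1/400$, and $S=\Omega(\Phi\log^2N)$. □

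### D. Frequency Statistics

Write $\kappa=\kappa_g(u)$, and note that $\kappa\ge1$.

PROOF OF THEOREM 3(a). If $\kappa<4$, set $a=b=B=\Delta=1$. Otherwise, choose $a,b$ attaining $\kappa$, and set

$$\Delta=\lceil b/a\rceil,\qquad B=\lfloor\kappa b/(2a)\rfloor.$$

In the second case, the definition of $\kappa$ gives $Bg(a)\le g(b)/2$, $Ba\le u/2$ and $\Delta a\le2b\le u/2$. In both cases, $B/\Delta\ge\kappa/8$.

Use the construction of Appendix B, giving block $j$ weight $a$ and key $j$. Let $L=(100\Delta)^2$ and $t=L+\Delta$. Experiment 0 draws all $t$ tails from $P_0$. Experiment 1 draws $\Delta$ tails from $P_1$ and $L$ tails from $P_0$. The range always contains at most $u$ events. For disjoint tails, the statistic takes the respective values

$$G_0=(j-1)g(a)\le g(b)/2,\qquad G_1=G_0+g(\Delta a)\ge G_0+g(b).$$

The threshold $\tau=(1+\epsilon)G_0$ thus separates the accurate answers. Let $e_0,e_1$ be the error probabilities of $\operatorname{ref}(Z)$ in the two experiments, given $(\rho,c)$.

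The scheme is lossless and there are finitely many streams, so almost every seed has no conflicts. Fix such a seed and a context with $p\le1/4$. We transform experiment 1 into experiment 0 and track $\Pr[\operatorname{ref}(Z)>\tau]$.

1. Replace the $\Delta$ laws $P_1$ by $E_1$. By Lemma 1(ii), the probability changes by at most $\Delta p$.
2. Replace each $E_1$ by $E_0$. By Lemma 2, the total change is at most $2\Delta\gamma$.
3. Replace each $E_0$ by $P_0$. We claim that each replacement changes the probability by at most $L^{-1/2}$, for a total of $0.01$.

To prove the claim, randomly permute the tail being replaced together with the $L$ tails from $P_0$. This leaves $Z$ unchanged. The permuted list has density $\frac1{L+1}\sum_i\psi(T_i)$ with respect to $P_0^{L+1}$, where $\psi=E_0/P_0$ takes values in $[0,2]$ and has mean 1. This density has variance at most $1/(L+1)$, so the total variation distance is at most $L^{-1/2}$.

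Overlapping tails in the two experiments contribute a further $2\gamma$. For large $N$, we have $(2\Delta+2)\gamma=O(u^6/D)\le0.01$. Therefore

$$1\le e_0+e_1+4\Delta p+0.02,$$

which also holds when $p>1/4$. Taking expectations gives $\mathbb E\,p\ge0.12/\Delta$. Lemma 1 now yields $S=\Omega(B\ell/\Delta)=\Omega(\kappa\log N)$. □

PROOF OF THEOREM 3(b). We estimate frequency classes by subsampling, in the style of [19]. We first show that, for $1\le b\le u$,

$$\sum_x\min\{1,f_x/b\}\le\kappa\max\{1,G/g(b)\}. \tag{6}$$

If $u/b\le\kappa$, this follows from $\sum_xf_x\le u$. Otherwise, the definition of $\kappa$ gives $a/b\le\kappa g(a)/g(b)$ for all $a\le b$. Together with monotonicity, this bounds each term by $\kappa g(f_x)/g(b)$.

*The synopsis.* For a sufficiently large constant $C$, set

$$I=\lceil\log u\rceil+1,\quad s=\lceil C(q/\epsilon)^2\ln(2u)\rceil,\quad R=10^4I^3/\epsilon^2,\quad K=\lceil1600Is\kappa R\rceil.$$

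Give all timestamps and all keys independent uniform hashes in $[0,1)$. For $0\le i<I$ and $0\le j\le\lceil q\log u\rceil$, table $(i,j)$ considers the events with timestamp hash below $2^{-i}$ and key hash below $2^{-j}$. It selects among them greedily, youngest first, keeping at most $s$ per key and at most $K$ in total.

These constraints define a matroid, and the table is its unique minimum-age basis. The minimum basis of a union is the minimum basis of the union of the two minimum bases. Insertion and aggregation therefore reproduce the centralized table. Expiry does not affect the selection of younger events. The scheme is thus lossless, and its size is $O(I^2K\log N)=O(\kappa\epsilon^{-4}\log^8N)$.

*The estimator.* Let $c_i(x)$ count the events of key $x$ in the range whose timestamp hash is below $2^{-i}$. For $f_x>0$, the *class* of $x$ is the least $i$ with $c_i(x)<s$. For that $i$, put $\hat f_x=2^ic_i(x)$. Let $G^{(i)}$ be the sum of $g(\hat f_x)$ over class $i$.

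Call a table *complete* if it has fewer than $K$ events in the range. A complete table $(i,j)$ reveals $\min\{s,c_i(x)\}$ for every sampled key.

For each $i$, choose the least $j$ for which tables $(i,j)$ and $(i-1,j)$ are both complete, ignoring the second when $i=0$. These tables identify the sampled keys of class $i$ and their values $\hat f_x$. Estimate $G^{(i)}$ by $2^j$ times the sum of $g(\hat f_x)$ over those keys. Return the sum of these estimates, or zero if some $i$ has no suitable $j$.

*Error from sampling events.* By Chernoff and union bounds, with probability at least $0.99$, every $c_i(x)$ with mean at least $s/4$ is within a factor $1\pm\epsilon/(8q)$ of its mean. Call such timestamp hashes *good*.

For good hashes, a key with $f_x<s$ is counted exactly. Any other key has a level with mean in $[s/4,s/2)$, and its class is at most that level. Hence $\hat f_x=(1\pm\epsilon/(8q))f_x$ for every key. The growth condition gives $g(\hat f_x)=(1\pm\epsilon/4)g(f_x)$, and so $\sum_iG^{(i)}=(1\pm\epsilon/4)G$.

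*Error from sampling keys.* Put $b_i=\min\{u,s2^{i+1}\}$. Let $j_i$ be the largest $j$ with

$$2^j\le\max\{1,\ G/(Rg(b_i))\}.$$

This is a valid table index, because $G\le u^qg(1)$.

Fix good timestamp hashes. Keys in class $i$ have $f_x\le b_i$, and hence $g(\hat f_x)\le2g(b_i)$. Sampling keys at rate $2^{-j}$ estimates $G^{(i)}$ without bias. The estimate is exact for $j=0$, and otherwise has variance at most $4\cdot2^jg(b_i)G$.

Apply Chebyshev's inequality and sum over all $i$ and $1\le j\le j_i$. The probability that any of these estimates errs by more than $\epsilon G/(2I)$ is at most $32I^3/(\epsilon^2R)<0.01$.

*Completeness.* By (6), the expected number of events in the range in table $(i,j_i)$ or $(i-1,j_i)$ is at most

$$2^{-j_i}\sum_x\min\{s,2^{1-i}f_x\}\le2^{-j_i}\cdot4s\kappa\max\{1,G/g(b_i)\}\le8s\kappa R.$$

There are at most $2I$ such tables. By Markov's inequality, all of them are complete with probability at least $0.99$. In that case the estimator chooses some $j\le j_i$ for every $i$.

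With probability at least $0.97$, the total error is therefore at most $\epsilon G/4+\epsilon G/2\le\epsilon G$. □
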